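\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{On the Limits of the Monotonicity of the Copula Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic requirement of a measure of dependence is that it grow when dependence grows. Tenzer and Elidan showed that Shannon's mutual information has this property for copulas that have totally positive densities and are comparable in the supermodular order. We determine how far their theorem extends, under the same hypotheses, to the R\'enyi information of order $\alpha>0$. Exact monotonicity fails for every $\alpha\ne1$. For bivariate copulas, however, the failure is bounded by a constant depending only on $\alpha$ if and only if $\alpha\le2$, so that the boundary is Pearson's mean square contingency. In three or more dimensions the failure is unbounded for every $\alpha\neq1$. For bivariate copulas of finite mutual information, we also give a family-free bound on the departure of the empirical entropy from monotonicity when the two samples share a coordinate. No such bound exists for independent samples.
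\end{abstract}

\section{Introduction}
There are two classical ways to say that one random vector is more dependent than another. The first compares how often the coordinates are large or small together. The second compares how far the joint distributions are from independence. Both depend only on the copula, but the first concerns its distribution function and the second its density. Since an inequality between functions says little about their derivatives, it is surprising that the two should ever agree.

They do agree for Shannon's mutual information $\int c\log c$, the negative of the copula entropy. Following a conjecture of \citet{E12}, \citet{TE13,TE16} proved that it increases along the supermodular order, in any dimension, if the densities are totally positive of order two (TP2). This allows candidate edges of a graphical model, within one copula family, to be ranked by Spearman's rho. Their proof rests on the supermodularity of $\log c$, and so is tied to the logarithm. Other divergences from independence are also standard measures of dependence \citep{R59,BDDS26}, notably Pearson's mean square contingency $\chi^2=\int c^2-1$. Does the theorem extend to them?

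In this work we answer the question for the R\'enyi informations $I_\alpha=(\alpha-1)^{-1}\log\int c^\alpha$. Under the hypotheses of Tenzer and Elidan, the supremum of the amount by which $I_\alpha$ can \emph{decrease} when dependence increases is as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $0<\alpha<1$ & $\alpha=1$ & $1<\alpha\le2$ & $\alpha>2$\\ \hline
$d=2$ & positive, finite & $0$ & positive, finite & $\infty$\\
$d\ge3$ & $\infty$ & $0$ & $\infty$ & $\infty$
\end{tabular}
\end{center}
The column $\alpha=1$ is their theorem, and we prove the other entries. In particular, bivariate copulas $C_1\le C_2$ with TP2 densities always satisfy
\[
1+\chi^2(C_1)\le500\,\bigl(1+\chi^2(C_2)\bigr),
\]
while no inequality of this kind holds for a higher power of the density. More generally, we identify all positive nondecreasing $g$ for which $\int c\,g(c)$ satisfies such an inequality.

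Our tools also address a question with which \citet{TE16} conclude: by how much can the empirical entropy violate monotonicity? Suppose that two ordered bivariate TP2 copulas of finite mutual information are sampled $M$ times with a common first coordinate, as when two candidate parents of one node are compared. We show that the violation is $O(M^{-1/2})$ with absolute constants. With independent samples it can be arbitrarily large for every $M$.

The closest earlier results use either more structure or functionals of a different kind. \citet{J87} studied majorization of densities, which orders $\int\varphi(c)$ for all convex $\varphi$ at once; \citet{TE13} point out that this is a different condition from theirs. For conditionally increasing bivariate copulas, the pointwise order is equivalent to majorization of the conditional \emph{distribution functions} \citep[see][Lemma 2.6]{AR24}. We use a special case of this fact, but it does not control densities. \citet{BDDF15} showed that the least mutual information compatible with a given diagonal is $-\int\log(t-C(t,t))\,dt$ up to a bounded term. Lemma~\ref{lem:moment} is a weighted, exponential form of their lower bound. We know of no earlier uniform comparison of R\'enyi informations under the TP2 and order hypotheses alone.

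Section~\ref{sec:prelim} gives the definitions and two lemmas. Section~\ref{sec:biv} treats bivariate copulas and Section~\ref{sec:multi} higher dimensions. Finite samples are the subject of Section~\ref{sec:finite}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Copulas and R\'enyi Information}
A copula $C$ is a distribution function on $[0,1]^d$ with uniform marginals. All our copulas have a density $c$. For $\alpha>0$, $\alpha\ne1$, let
\[
I_\alpha(C)=\frac1{\alpha-1}\log\int c^\alpha,\qquad I_1(C)=\int c\log c.
\]
We write $\E_j$ for expectation under $C_j$, so that $\E_jg(c_j)=\int c_j\,g(c_j)$. Under any copula, the event $\{c\ge1/2\}$ has probability at least $1/2$.

\subsection{TP2 Functions and the Supermodular Order}
Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. A function $f\ge0$ is TP2 if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$; for $d\ge3$ this is often called MTP2. A function $\Phi$ is supermodular if $\Phi(x)+\Phi(y)\le\Phi(x\wedge y)+\Phi(x\vee y)$.

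Products of TP2 functions are TP2, and a positive matrix is TP2 if its adjacent $2\times2$ minors are nonnegative. We also use the composition formula \citep{K68}: if $f$ and $g$ are bivariate TP2 functions, then so is $\int f(x,y)g(y,z)\,dy$, with values in $[0,\infty]$.

We write $C_1\le_{SM}C_2$ if $\E_1\Phi\le\E_2\Phi$ for all bounded measurable supermodular $\Phi$. For $d=2$ this is equivalent to $C_1\le C_2$ pointwise \citep{T80}.

\begin{definition}
An \emph{ordered pair} consists of copulas $C_1\le_{SM}C_2$ with TP2 densities. The \emph{defect} $\Delta_d(\alpha)$ is the least $K\in[0,\infty]$ such that $I_\alpha(C_1)\le I_\alpha(C_2)+K$ for all $d$-dimensional ordered pairs.
\end{definition}
In this notation, the theorem of \citet{TE16} reads $\Delta_d(1)=0$.

\subsection{The Diagonal Gap}
For $(U,V)\sim C$, the diagonal gap is
\[
h(t)=t-C(t,t)=P(U\le t<V)=P(V\le t<U).
\]
It is $1$-Lipschitz and vanishes at $0$ and $1$. If $C_1\le C_2$ then $h_2\le h_1$. The next two lemmas show that a TP2 density is typically of size $1/h$.

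\begin{lemma}\label{lem:point}
If $c$ is TP2, then $h(u)c(u,v)\le1$ almost everywhere.
\end{lemma}
\begin{proof}
Let $v\ge u$. Integrating $c(u,v)c(u',v')\le c(u,v')c(u',v)$ over $u'>u$, $v'<v$ gives $c(u,v)P(U>u,V<v)\le1$ for almost all such $(u,v)$. This probability is at least $h(u)$. For $v<u$, use the opposite quadrant.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $c$ be any bivariate copula density, let $w\ge h$ be positive and $1$-Lipschitz on $[0,1]$, and let $|\beta|\le1/4$. Then
\[
\E\Bigl[w(U)^{-\beta}\bigl(w(U)c(U,V)\bigr)^{-1/5}\Bigr]\le5\int_0^1w^{-\beta}.
\]
\end{lemma}
\begin{proof}
Put $N=\int w^{-\beta}$ and $p=\beta+1/2\in[1/4,3/4]$. Fix $t$ and $\varepsilon>0$, and let $s$ be the largest point of $[0,t]$ with $h(s)\le\varepsilon$. The event $\{U<t<V,\ w(U)\le\varepsilon\}$ implies $U\le s<V$, so its probability is at most $\min(\varepsilon,w(t))$. It follows that
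\[
\E[w(U)^{-p};\,U<t<V]\le\int_0^{w(t)}x^{-p}\,dx\le4w(t)^{1-p}.
\]
The same bound holds for $V<t<U$. Let $Z=1+|U-V|/w(U)$. Since $w(t)\le w(U)+|t-U|$,
\[
Z^{1/2}-1\le\tfrac12w(U)^{-1/2}\int_{U\wedge V}^{U\vee V}w(t)^{-1/2}\,dt .
\]
Multiplying by $w(U)^{-\beta}$ and taking expectations gives $\E[w(U)^{-\beta}Z^{1/2}]\le5N$.

Now let $X=1/(w(U)c(U,V))$. Integrating over $v$ gives $\E[XZ^{-2}\mid U]\le2$. As $X^{1/5}=(XZ^{-2})^{1/5}(Z^{1/2})^{4/5}$, H\"older's inequality bounds $\E[w(U)^{-\beta}X^{1/5}]$ by $(2N)^{1/5}(5N)^{4/5}\le5N$.
\end{proof}

\section{The Range of Monotonicity for Bivariate Copulas}\label{sec:biv}
Our main result locates the order at which monotonicity breaks down.

\begin{theorem}\label{thm:main}
The bivariate defect is finite if and only if $\alpha\le2$. More precisely:
\begin{enumerate}
\item[(a)] $\Delta_2(\alpha)\le(\log500)/(\alpha-1)$ for $1<\alpha\le2$.
\item[(b)] $\Delta_2(\alpha)<\infty$ for $0<\alpha<1$, and $\Delta_2(\alpha)\le5\log5$ for $0<|\alpha-1|\le1/5$.
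\item[(c)] $\Delta_2(\alpha)=\infty$ for $\alpha>2$, even if $C_2$ is one fixed copula with $c_2\le2$.
\item[(d)] $\Delta_2(\alpha)>0$ for every $\alpha\ne1$.
\end{enumerate}
\end{theorem}

The value $2$ has a geometric explanation. Near a point of the diagonal where $C_2$ touches the upper bound $\min(u,v)$, a smaller copula can put mass of order $\varepsilon$ on a square of side $\varepsilon$. This adds about $\varepsilon^{2-\alpha}$ to $\int c_1^\alpha$. At $\alpha=2$ each such square contributes a constant, and the task is to charge all these contributions, over all locations and scales, to $\int c_2^2$.

\subsection{Proof for (a): Orders Between One and Two}
Part (a) is the case $g(x)=x^{\alpha-1}$ of the following.

\begin{proposition}\label{prop:concave}
Let $C_1\le C_2$ be bivariate copulas, with $c_1$ TP2. For every concave $g:(0,\infty)\to[0,\infty)$,
\[
\E_1g(c_1)\le500\,\E_2g(c_2).
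\]
\end{proposition}
\begin{proof}
Such a $g$ has the form $g(0+)+g'(\infty)x+\int\min(x,\lambda)\,\nu(d\lambda)$ with nonnegative coefficients and $\nu=-g''\ge0$. Moreover $\min(x,\lambda)\uparrow x$ as $\lambda\to\infty$. It therefore suffices to treat $g(x)=\min(x,\lambda)$. If $\lambda<4$, then $\E_1g(c_1)\le\lambda$ and $\E_2g(c_2)\ge\frac12\min(\frac12,\lambda)\ge\lambda/16$. So assume $\lambda\ge4$, and for an interval $Q$ put
\[
T_j(Q)=\int_Q\int_0^1\min(c_j^2,\lambda c_j)\,dv\,du .
\]
We will partition $[0,1]$ into intervals on which $T_1(Q)\le496\,T_2(Q)$.

\medskip\noindent\emph{Step 1: a function that controls both copulas.}
Under $C_j$, let $U'$ be a conditionally independent copy of $U$ given $V$. The copula of $(U,U')$ is a Markov product in the sense of \citet{DNO92}. With $F_j(t|v)=\int_0^tc_j(u,v)\,du$, its diagonal gap is
\[
k_j(t)=t-\int_0^1F_j(t|v)^2\,dv .
\]
Since $c_1$ is TP2, $F_1(t|\cdot)$ has a nonincreasing version, and $\mathbf 1\{u\le t\}F_1(t|v)$ is supermodular in $(u,v)$. Hence $\int F_1^2\,dv\le\int F_1F_2\,dv$, and the Cauchy--Schwarz inequality gives $k_2\le k_1$. Write $k=k_1$. For $s<t$, the probability under $C_2$ that $U$ and $U'$ both lie in $[s,t]$ satisfies
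\begin{equation}\label{eq:S}
S(s,t):=\int_0^1\Bigl(\int_s^tc_2(u,v)\,du\Bigr)^2dv\ \ge\ t-s-k(s)-k(t).
\end{equation}

Under $C_1$, the density $G(u,u')=\int c_1(u,v)c_1(u',v)\,dv$ of $(U,U')$ is TP2 by the composition formula. Let $p(t)=\int_0^tG(u,t)\,du$, so that $2p=1-k'$ almost everywhere. Integrating $G(t,t)G(u,u')\le G(u,t)G(t,u')$ over $u<t<u'$ gives, for almost every $t$,
\begin{equation}\label{eq:row}
k(t)\int_0^1c_1(t,v)^2\,dv\le p(t)\bigl(1-p(t)\bigr).
\end{equation}

\medskip\noindent\emph{Step 2: the partition.}
We use a greedy selection of Vitali type. Let $\rho=k+1/\lambda$, and start with the points $0$ and $1$. As long as some $t$ is at distance at least $4\rho(t)$ from all selected points, select such a $t$ with the smallest $\rho(t)$. The candidates form a compact set, so the minimum exists. Selected points are at least $4/\lambda$ apart, so the process stops.

The values of $\rho$ at successive selections do not decrease. Thus each interval $Q=[a,b]$ between neighbouring selected points satisfies
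\begin{equation}\label{eq:block}
|Q|\ge4\max(\rho(a),\rho(b)),\qquad \min(t-a,b-t)<4\rho(t)\quad(t\in Q).
\end{equation}
Fix such a $Q$, and let $L=|Q|/2$.

\medskip\noindent\emph{Step 3: lower bounds on $T_2(Q)$.}
On $Q\times[0,1]$, split $c_2=f+\tilde f$ with $f=c_2\mathbf 1\{c_2\le\lambda\}$. Put $A=\iint f^2$ and $\mu=\iint\tilde f$, so that $T_2(Q)=A+\lambda\mu$. Since $\int_Q\tilde f(u,v)\,du\le1$,
\begin{equation}\label{eq:split}
S(a,a+x)\le2\int_0^1\Bigl(\int_a^{a+x}f\,du\Bigr)^2dv+2\mu\qquad(0\le x\le|Q|).
\end{equation}
Taking $x=|Q|$ and using \eqref{eq:S} and \eqref{eq:block}, we get $|Q|/2\le2|Q|A+2\mu$. As $1/|Q|\le\lambda$, this yields
\begin{equation}\label{eq:quarter}
T_2(Q)\ge1/4 .
\end{equation}
Next apply Hardy's inequality, $\int_0^\infty(x^{-1}\int_0^x\phi)^2dx\le4\int_0^\infty\phi^2$, to \eqref{eq:split} for each $v$. Since $\rho(a)\ge1/\lambda$,
\begin{equation}\label{eq:hardy}
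\int_0^L\frac{S(a,a+x)}{(x+\rho(a))^2}\,dx\le8A+2\lambda\mu\le8\,T_2(Q).
\end{equation}

\medskip\noindent\emph{Step 4: the upper bound on $T_1(Q)$.}
Let $r(t)=\int_0^1\min(c_1^2,\lambda c_1)(t,v)\,dv$, so that $r\le\lambda$. Consider $t=a+x$ with $0\le x\le L$. If $k(t)<1/\lambda$, then $x<8/\lambda$ by \eqref{eq:block}. These points contribute at most $8$ to $\int r$.

At the other points $k(t)\ge\rho(t)/2$. Also $x+\rho(a)\le2x+\rho(t)\le9\rho(t)$, by the Lipschitz property and \eqref{eq:block}. So \eqref{eq:row} gives $r(t)\le9m'(x)/(x+\rho(a))$, where
\[
m(x)=\int_a^{a+x}2p=x-k(a+x)+k(a).
\]
We have $m(x)\le2x$, and $m(x)\le S(a,a+x)+2k(a)$ by \eqref{eq:S}. Integration by parts and \eqref{eq:hardy} give
\[
\int_0^L\frac{m'(x)\,dx}{x+\rho(a)}
=\frac{m(L)}{L+\rho(a)}+\int_0^L\frac{m(x)\,dx}{(x+\rho(a))^2}
\le2+8\,T_2(Q)+\frac{2k(a)}{\rho(a)} .
\]
The last term is at most $2$. The left half of $Q$ therefore contributes at most $44+72\,T_2(Q)$ to $T_1(Q)$, and by \eqref{eq:quarter} this is at most $248\,T_2(Q)$. The right half is treated in the same way, starting from $b$ and using $2(1-p)=1+k'$ in place of $2p$. Summing over $Q$ completes the proof.
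\end{proof}

\subsection{Proof for (b): Orders Below One and Near One}
Let $0<\alpha<1$. By Lemma~\ref{lem:point},
\[
\int c_1^\alpha=\E_1c_1^{\alpha-1}\ge\int h_1^{1-\alpha}\ge\int h_2^{1-\alpha}.
\]
To prove finiteness, it suffices to show that $\int c^\alpha\le K_\alpha\int h^{1-\alpha}$ for every TP2 copula density. Extend $c$ and $h$ by zero.

The function $B(s,v)=P(U\le s,V>v)$ is TP2 by the composition formula. For $0<s<t\le v<1$ we have $B(s,v)B(t,s)\le h(s)B(t,v)$ and $B(t,s)\ge t-s$. Put $m=\lceil1/\alpha\rceil$ and $t_j=s+j\ell$, where $\ell>0$. When $0<t_0<t_m<1$, iteration gives
\[
B(t_0,t_m)\le\ell\prod_{j=0}^m\frac{h(t_j)}\ell .
\]
The square $R(s,\ell)=[s-\ell,s]\times[t_m,t_m+\ell]$ then has mass at most $\min(\ell,B(t_0,t_m))$, and for all other $(s,\ell)$ it has mass zero. In every case its mass is at most $\ell\max_j\min(1,h(t_j)/\ell)^{m+1}$. By H\"older's inequality and $(m+1)\alpha\ge1$,
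\[
\iint_{R(s,\ell)}c^\alpha\le\ell^{2-\alpha}\sum_{j=0}^m\min\bigl(1,h(t_j)/\ell\bigr).
\]
Integrate over $s\in\mathbb R$ and $\ell>0$ against $\ell^{-2}ds\,d\ell$. This measure is invariant under translations and dilations. Hence the set $\{(s,\ell):(u,v)\in R(s,\ell)\}$ has the same measure $\kappa_m>0$ for all $u<v$, and
\[
\kappa_m\iint_{u<v}c^\alpha\le(m+1)\int_0^1\!\int_0^\infty\ell^{-\alpha}\min\Bigl(1,\frac{h(t)}\ell\Bigr)d\ell\,dt=\frac{m+1}{\alpha(1-\alpha)}\int_0^1h^{1-\alpha}.
\]
The transposed copula has the same $h$, which takes care of $u>v$.

Now let $\beta=\alpha-1$ satisfy $0<|\beta|\le1/5$. The functional $J(w)=\beta^{-1}\log\int w^{-\beta}$ is decreasing in $w$, and Lemma~\ref{lem:point} gives $I_\alpha(C_1)\le J(h_1)\le J(h_2)$. Take $w=h_2+\eta$ with $\eta>0$, and $X=1/(w(U)c_2(U,V))$. Let $\E_*$ be expectation under the probability density proportional to $w(u)^{-\beta}c_2(u,v)$. By the power mean inequality and Lemma~\ref{lem:moment},
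\[
I_\alpha(C_2)=J(w)+\beta^{-1}\log\E_*X^{-\beta}\ge J(w)-5\log\E_*X^{1/5}\ge J(w)-5\log5 .
\]
Letting $\eta\downarrow0$ finishes the proof. \qed

\subsection{Proof for (c): Orders Above Two}\label{sec:example}
Let $C_2$ have density $2$ on $(0,\frac12)^2\cup(\frac12,1)^2$ and $0$ elsewhere. For an integer $n\ge1$ and $\varepsilon>0$, consider the table
\[
\begin{pmatrix}q&\varepsilon n^2&\varepsilon n\\ \varepsilon&\varepsilon n&\varepsilon\\ \varepsilon n&\varepsilon n^2&q\end{pmatrix},
\]
where $q$ makes the total equal to $1$, and $\varepsilon$ is small enough that $q\ge\varepsilon n$. Its row sums are $(a,1-2a,a)$ and its column sums are $(b,1-2b,b)$, where
\[
1-2a=\varepsilon(n+2),\qquad1-2b=\varepsilon n(2n+1).
\]
Divide the $u$-axis according to the row sums and the $v$-axis according to the column sums. Spreading each entry uniformly over its cell defines a copula $C_1$. The adjacent minors of the table are $0$ and $\varepsilon n(q-\varepsilon n)$, so $c_1$ is TP2.

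We check that $C_1\le C_2$. Outside its two open squares, $C_2=\min(u,v)$, which dominates every copula. Both densities are invariant under $(u,v)\mapsto(1-u,1-v)$, so it suffices to consider $[0,\frac12]^2$, where $C_2=2uv$. There $C_2-C_1$ is bilinear on each cell of the grid $\{0,a,\frac12\}\times\{0,b,\frac12\}$. At every node except $(a,b)$ we have $C_2=\min(u,v)$. At that node, since $a<\frac12$,
\[
C_1(a,b)=a-\varepsilon n(n+1)\le a-\varepsilon n(2n+1)a=2ab .
\]
Thus $(C_1,C_2)$ is an ordered pair.

Take $n=1$, for which every $\varepsilon\in(0,1/9]$ is allowed. The central cell has mass $\varepsilon$ and density $1/(9\varepsilon)$. For $\alpha>2$ we get $\int c_1^\alpha\ge9^{1-\alpha}\varepsilon^{2-\alpha}\to\infty$ as $\varepsilon\to0$, whereas $I_\alpha(C_2)=\log2$. \qed

\medskip
The same example shows that, up to constant factors, concavity is exactly the right condition in Proposition~\ref{prop:concave}.

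\begin{corollary}\label{cor:char}
Let $g:(0,\infty)\to(0,\infty)$ be nondecreasing. There is a finite $K$ such that $\E_1g(c_1)\le K\,\E_2g(c_2)$ for all bivariate ordered pairs if and only if
\[
\Lambda:=\sup_{2\le x\le y}\frac{g(y)/y}{g(x)/x}<\infty .
\]
\end{corollary}
\begin{proof}
Suppose that $K$ exists, and let $2\le x\le y$. Put $m=\lfloor x/2\rfloor\ge x/4$, and take the example with $n=1$ and $\varepsilon=m/(9y)$. Place $m$ equal rescaled copies of each copula along the diagonal. This preserves both TP2 and the order. The new $c_2$ equals $2m$ on its support, and the new $c_1$ equals $y$ on a set of mass at least $\varepsilon$. Hence $\varepsilon g(y)\le Kg(2m)\le Kg(x)$, and $\Lambda\le36K$.

Conversely, suppose that $\Lambda<\infty$. The function $\bar g(y)=\inf_{x\ge2}g(x)(1+y/x)$ is concave, and $g/\Lambda\le\bar g\le2g+2g(2)$. Apply Proposition~\ref{prop:concave} to $\bar g$. The additive constant is absorbed because $\E_2g(c_2)\ge g(1/2)/2$.
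\end{proof}

\subsection{Proof for (d): Exact Monotonicity}
Part (d) follows by taking $\varphi(x)=x^\alpha/(\alpha-1)$ below.

\begin{proposition}
Let $\varphi:(0,\infty)\to\mathbb R$ be continuous. Suppose that $\int\varphi(c_1)\le\int\varphi(c_2)$ for all bivariate ordered pairs whose densities are positive and constant on the cells of a finite grid. Then $\varphi$ is a linear combination of $x\log x$, $x$ and $1$.
\end{proposition}
\begin{proof}
Fix $x_0>0$. The Gaussian copula density with correlation $1/2$ is continuous and strictly TP2, and takes every positive value. By continuity, its average over some rectangle inside $(0,1)^2$ equals $x_0$. Average it over the $3\times3$ grid determined by this rectangle. The resulting table of masses has positive $2\times2$ minors.

Bisect the middle row and the middle column. In the new $4\times4$ table, add a small mass $\eta$ at $(2,1),(3,4),(1,2),(4,3)$, and subtract it at $(3,1),(2,4),(1,3),(4,2)$. The marginals are unchanged. The four central cells have equal areas and density $x_0$, and the eight noncentral adjacent minors are now positive. Any sufficiently small change of the central cells can be compensated in the first row and column, preserving the marginals and these eight inequalities.

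Consequently, for $(x,y,z,s)$ near $(x_0,1,1,0)$ with $s\ge0$, the density values
\[
\begin{pmatrix}x+s&xy-s\\xz-s&xyz+s\end{pmatrix}
\]
form the centre of a TP2 copula density whose other cells do not depend on $s$. The copula increases with $s$, so
\[
\varphi(x+s)+\varphi(xyz+s)+\varphi(xy-s)+\varphi(xz-s)\ge\varphi(x)+\varphi(xyz)+\varphi(xy)+\varphi(xz).
\]
Suppose first that $\varphi$ is smooth, and let $\psi(t)=\varphi'(e^t)$. Differentiation at $s=0$ gives
\[
\psi(t+\sigma+\tau)-\psi(t+\sigma)-\psi(t+\tau)+\psi(t)\ge0
\]
for $t$ near $\log x_0$ and small $\sigma,\tau$. Taking $\tau=\pm\sigma\to0$ yields $\psi''=0$. So $\varphi$ has the stated form near $x_0$.

For continuous $\varphi$, the inequality passes, on a fixed smaller neighbourhood, to the smooth averages $\int\varphi(rx)\theta(r)\,dr$, where $\theta$ is a smooth density supported near $1$. These converge locally uniformly to $\varphi$, and a three-dimensional space is closed, so the same conclusion holds. Finally, the three functions are linearly independent on every interval, so the coefficients do not depend on $x_0$.
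\end{proof}

\section{Multivariate Copulas}\label{sec:multi}
The proof of Tenzer and Elidan is the same in every dimension. The bounds of Theorem~\ref{thm:main}, by contrast, do not survive a third coordinate, which can be used to magnify one row of the example.

\begin{theorem}
If $d\ge3$, then $\Delta_d(\alpha)=\infty$ for every positive $\alpha\ne1$.
\end{theorem}
\begin{proof}
Appending independent coordinates preserves TP2, the order and $I_\alpha$, so let $d=3$. Take $(U,V)\sim C_j$ from Section~\ref{sec:example}, and a finite partition of $(0,1)$ into intervals. Given $(U,V)$, let $W$ be uniform on the interval that contains $U$. The copula $\tilde C_j$ of $(U,V,W)$ has density
\[
\tilde c_j(u,v,w)=c_j(u,v)\sum_Q|Q|^{-1}\mathbf 1\{u,w\in Q\},
\]
a product of TP2 functions. We can write $W=f(U,Z)$, where $Z$ is an independent uniform variable and $f$ is nondecreasing in $u$. If $\Phi$ is supermodular, then so is $(u,v)\mapsto\Phi(u,v,f(u,z))$ for each $z$. Hence $\tilde C_1\le_{SM}\tilde C_2$. Moreover,
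\[
\int\tilde c_j^{\,\alpha}=\sum_Q|Q|^{1-\alpha}\int_Q\int_0^1c_j(u,v)^\alpha\,dv\,du .
\]

Begin with the three intervals determined by $a$ and $1-a$. If $\alpha>1$, cut the middle one into $m$ equal pieces. If $\alpha<1$, cut each of the outer ones into $m$ equal pieces. In both cases, the contribution of the outer intervals becomes negligible relative to that of the middle one as $m\to\infty$. For almost every $u$ in the middle interval, $\int c_2^\alpha\,dv=2^{\alpha-1}$ and
\[
\int c_1^\alpha\,dv=R:=\frac{2b^{1-\alpha}}{(n+2)^\alpha}+\Bigl(\frac n{n+2}\Bigr)^\alpha\bigl(\varepsilon n(2n+1)\bigr)^{1-\alpha}.
\]
Therefore $\Delta_3(\alpha)\ge(\alpha-1)^{-1}\log R-\log2$. If $\alpha>1$, then $R\to\infty$ as $\varepsilon\to0$. If $\alpha<1$, then $R\to(2/(n+2))^\alpha$ as $\varepsilon\to0$, and we let $n\to\infty$.
\end{proof}

\section{Finite Samples}\label{sec:finite}
In their simulations, \citet{TE16} estimate the entropy by averaging $-\log c$, for the true density $c$, over a sample. The variance of $\log c$ has no uniform bound over TP2 copulas. Nevertheless, the \emph{comparison} of two such averages is uniformly reliable when the samples share a coordinate.

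\begin{theorem}
Let $(C_1,C_2)$ be a bivariate ordered pair with $I_1(C_1)<\infty$. Let $(U_i,V_i,W_i)$, $i\le M$, be independent copies of any triple with $(U,V)\sim C_1$ and $(U,W)\sim C_2$. Then, for $0<\delta\le100$,
\[
P\Bigl(\frac1M\sum_i\log c_1(U_i,V_i)>\frac1M\sum_i\log c_2(U_i,W_i)+\delta\Bigr)\le e^{-M\delta^2/2000}.
\]
\end{theorem}
\begin{proof}
Define
\[
Y_1=\log\bigl(h_1(U)c_1(U,V)\bigr),\qquad Y_2=\min\bigl\{1,\log\bigl(h_1(U)c_2(U,W)\bigr)\bigr\}.
\]
Lemma~\ref{lem:point} gives $Y_1\le0$. Apply Lemma~\ref{lem:moment} to both copulas with $\beta=0$ and $w=h_1+\eta$, and let $\eta\downarrow0$. This gives $\E e^{|Y_1|/5}\le5$ and $\E e^{|Y_2|/5}\le7$. In particular $\log h_1$ is integrable, because $I_1(C_1)<\infty$.

We need the inequality $\E_2\log c_1\ge\E_1\log c_1$ of Tenzer and Elidan. Since $\log c_1$ may be unbounded, we include the approximation. Let $c^{(n)}$ be the TP2 matrix of averages of $c_1$ over the dyadic squares of side $2^{-n}$. Multiplying it on both sides by $(\eta^{(i-j)^2})_{i,j}$ gives positive TP2 matrices that decrease to it as $\eta\downarrow0$. Their logarithms are bounded and supermodular, so $\E_2\log c^{(n)}\ge\int c^{(n)}\log c^{(n)}$.

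Next, $c^{(n)}(u,v)\le2/h_1(u)$. This follows from Lemma~\ref{lem:point} and the Lipschitz property when $h_1(u)\ge2^{1-n}$, and from $c^{(n)}\le2^n$ otherwise. Since $c^{(n)}\to c_1$ almost everywhere, the reverse Fatou lemma on the left and Fatou's lemma on the right give the required inequality.

At the point $(U,W)$ we have
\[
\log(h_1c_1)-Y_2\le c_1/c_2-1 .
\]
Indeed, the left side equals $\log(c_1/c_2)$ if $Y_2<1$, and is at most $-1$ otherwise. The right side has nonpositive mean, so $\E Y_1\le\E_2\log(h_1c_1)\le\E Y_2$.

Thus $D=Y_1-Y_2$ satisfies $\E D\le0$ and $\E e^{|D|/10}\le\sqrt{35}<6$. Expanding the exponential gives, for $0<s\le1/10$,
\[
\E e^{sD}\le1+(10s)^2\bigl(\E e^{|D|/10}-1\bigr)\le e^{500s^2}.
\]
Since $\log c_1(U,V)-\log c_2(U,W)\le D$, Chernoff's bound with $s=\delta/1000$ proves the theorem.
\end{proof}

Two examples with $C_1=C_2$ show the limits of this result. First, take a Gaussian copula with correlation $1/2$, with $V$ and $W$ conditionally independent given $U$. The difference of the averages, multiplied by $\sqrt M$, has a nondegenerate centred normal limit. So the order $M^{-1/2}$ cannot be improved.

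Second, the shared coordinate cannot be dropped. Let the density equal $2$ on $(0,\frac12)^2$, and $2m$ on $m$ squares of side $1/(2m)$ along the diagonal of $(\frac12,1)^2$. With independent samples, the difference of the averages is $(N_1-N_2)(\log m)/M$, where $N_1$ and $N_2$ are independent $\mathrm{Binomial}(M,\frac12)$ variables. It is at least $(\log m)/M$ with probability at least $1/4$, and $m$ is arbitrary.

\section{Conclusion}\label{sec:concl}
Under total positivity and the supermodular order, Shannon's is the only R\'enyi information of positive order that is exactly monotone. In three or more dimensions it is the only one that is monotone even up to an additive constant. In two dimensions, monotonicity up to a constant holds precisely for $\alpha\le2$.

We have not optimized the constants, and the exact value of $\Delta_2(2)$ is open. Theorem~\ref{thm:main} shows that $\Delta_2(\alpha)$ stays bounded near $\alpha=1$, but we have not proved that it tends to zero there. The finite-sample bound uses the true densities and marginals, and a version for fitted parameters and ranks would be useful in model selection.

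\end{document}
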